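\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\title{The High-SNR Capacity of Noncoherent Fading Channels\\ with Finitely Many Paths, up to a Vanishing Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time noncoherent fading channels with a finite number of paths, at least two, at arbitrary integer delays. The path gains are independent stationary processes of finite second moment and finite entropy rate; they may have memory and need not be Gaussian. Koch and Lapidoth proved that the ratio of capacity to $\log\log\SNR$ tends to one. We show that the capacity equals $\log\log\SNR-\log\log\log\SNR+\log\rho+o(1)$, and we determine $\rho$. It depends on the fading laws only through the fading numbers of the first and the last path. It depends on the delays through the delay spread and the growth rates of two families of permutations. Under an additional ergodicity assumption, the same expansion holds with feedback.
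\end{abstract}

\section{Introduction}
\label{sec:intro}
The subject of this paper is the high-SNR capacity of a multipath fading channel whose path gains are known to the terminals only in law. We determine this capacity up to a term that vanishes as the signal-to-noise ratio (SNR) grows, for any finite number of independent stationary paths of finite second moment and finite entropy rate, provided that there are at least two.

The single-path problem was solved by Lapidoth and Moser \cite[Thm.~4.41]{LM03}. For stationary ergodic fading of finite variance and finite entropy rate, the capacity is $\log\log\SNR+\chi+o(1)$, where $\chi$ is an explicit constant called the \emph{fading number}. Feedback does not change $\chi$ \cite{Moser14}. For finitely many paths, Koch and Lapidoth \cite{KL08} showed that the \emph{pre-loglog}, i.e., the limit of the ratio of capacity to $\log\log\SNR$, is still $1$. They also showed that with infinitely many paths the capacity can be bounded \cite{KLbounded,KL10}.

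The sharpest published bounds that we know of for finitely many paths are \cite[Props.~4 and~5]{KL10}. With a block length of order $\log\log\SNR$ in the lower bound, they give
\begin{equation}
\log\log\SNR-\log\log\log\SNR-O(1)\;\le\; C(\SNR)\;\le\;\log\log\SNR+O(1).
\label{eq:known}
\end{equation}
The gap in \eqref{eq:known} is unbounded, so these bounds do not tell whether a multipath channel has a finite fading number. We prove that it does not: the triple-logarithmic loss is unavoidable. We then find the constant that follows it.

\subsection{Channel Model}
\label{sub:model}
Let $\cS$ be a finite set of nonnegative integers, the \emph{delays}, with $0\in\cS$ and $L\triangleq\max\cS\ge1$. Let $d$ be the greatest common divisor of the delays. The complex inputs $x_1,x_2,\ldots$ produce the outputs
\begin{equation}
Y_k=\sum_{\ell\in\cS}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad k\ge1,
\label{eq:channel}
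\end{equation}
where $x_j=0$ for $j\le0$. The noise samples $Z_k$ are independent and identically distributed (IID) circularly-symmetric Gaussians of variance $\sigma^2>0$. Each $\{H_k^{(\ell)}\}$ is a stationary complex process with
\begin{equation}
\alpha_\ell\triangleq\E\big[|H_1^{(\ell)}|^2\big]<\infty,\qquad
h_\ell\triangleq\lim_{n\to\infty}\frac1n h\big(H_1^{(\ell)},\ldots,H_n^{(\ell)}\big)>-\infty .
\label{eq:regular}
\end{equation}
The gain processes and the noise are mutually independent, and neither terminal observes them. This is the model of \cite{KL08}, with $\cS$ the set of paths of positive variance, except that we do not need the gains to have zero mean. Logarithms are natural.

\subsection{Channel Capacity}
\label{sub:capacity}
We write $X_m^n$ for $(X_m,\ldots,X_n)$, impose the constraint
\begin{equation}
\frac1n\sum_{k=1}^n\E\big[|X_k|^2\big]\le\Pw,
\label{eq:power}
\end{equation}
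and set $\SNR\triangleq\Pw/\sigma^2$. As in \cite{KL10}, the capacity is
\begin{equation}
C(\SNR)\triangleq\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),
\label{eq:cap}
\end{equation}
with the supremum over all inputs that are independent of the gains and the noise and obey \eqref{eq:power}. Our bounds also hold with $\limsup$ in \eqref{eq:cap}.

With feedback, $X_k$ is a function of $(W,Y_1^{k-1})$, where $W$ is a random variable independent of the gains and the noise. We put
\begin{equation}
C_{\mathrm{FB}}(\SNR)\triangleq\limsup_{n\to\infty}\frac1n\sup I(W;Y_1^n),
\end{equation}
with the supremum over all $W$ and all such functions for which \eqref{eq:power} holds. Taking $W=X_1^n$ shows that $C\le C_{\mathrm{FB}}$. Both quantities are information capacities; see \cite{KL08} for conditions under which \eqref{eq:cap} comes with a coding theorem.

\subsection{Main Result}
\label{sub:result}
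The constant in our expansion has two ingredients. The first is the fading number of a single path \cite{LM03},
\begin{equation}
\chi_\ell\triangleq\log\pi+\E\big[\log|H_1^{(\ell)}|^2\big]-h_\ell ,
\end{equation}
which is finite by \eqref{eq:regular}; see \eqref{eq:logmoment} below.

The second is combinatorial. Let $\cT$ be a finite set of nonnegative integers that contains $0$ and at least one other element. Let $\nu_m(\cT)$ be the number of permutations $(s_1,\ldots,s_m)$ of $(1,\ldots,m)$ such that
\begin{equation}
s_i>s_{i-\ell}\qquad\text{whenever }\ell\in\cT\setminus\{0\}\text{ and }\ell<i\le m .
\label{eq:order}
\end{equation}
Concatenation gives $\nu_{m+m'}\ge\nu_m\nu_{m'}$. Such a permutation is determined by the residue modulo $\max\cT$ of the position of each value, so $1\le\nu_m\le(\max\cT)^m$. By Fekete's lemma,
\begin{equation}
\lambda(\cT)\triangleq\lim_{m\to\infty}\nu_m(\cT)^{1/m}=\sup_{m\ge1}\nu_m(\cT)^{1/m}
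\label{eq:lambda}
\end{equation}
exists and is finite. For a positive integer $r$, splitting the positions into residue classes gives $\nu_{rm}(r\cT)=\nu_m(\cT)^r(rm)!/(m!)^r$. Hence
\begin{equation}
\lambda(r\cT)=r\lambda(\cT).
\label{eq:scaling}
\end{equation}
We apply this to the delay set and to its mirror image:
\[
\cS_0\triangleq\cS,\qquad \cS_L\triangleq\{L-\ell:\ell\in\cS\},\qquad
\lambda_0\triangleq\lambda(\cS_0),\qquad\lambda_L\triangleq\lambda(\cS_L).
\]

\begin{theorem}
\label{thm:main}
For the channel of Section~\ref{sub:model}, let
\begin{equation}
\rho\triangleq\frac{\lambda_0e^{\chi_0}+\lambda_Le^{\chi_L}}{L}.
\label{eq:rho}
\end{equation}
\begin{enumerate}
\item[(i)] As $\SNR\to\infty$,
\begin{equation}
C(\SNR)=\log\log\SNR-\log\log\log\SNR+\log\rho+o(1).
\label{eq:main}
\end{equation}
\item[(ii)] If, in addition, each of $\{H_k^{(0)}\}$ and $\{H_k^{(L)}\}$ is ergodic under the time shift by $d$, then $C_{\mathrm{FB}}(\SNR)$ has the same expansion.
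\end{enumerate}
Both statements remain true if \eqref{eq:power} is replaced by the peak constraint $|X_k|^2\le\Pw$.
\end{theorem}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:proof}.
\end{IEEEproof}

Dividing \eqref{eq:main} by $\log\log\SNR$ recovers the theorem of \cite{KL08} for two or more paths. The condition in (ii) is ordinary ergodicity when $d=1$, and it holds for every $d$ when the two processes are mixing. The next result shows how to evaluate $\rho$.

\begin{proposition}
\label{prop:lambda}
The number $\lambda(\cT)$ is the spectral radius of a finite nonnegative integer matrix that can be written down from $\cT$. If $1\in\cT$, then $\lambda(\cT)=1$. For $0<a<b$,
\begin{equation}
\lambda(\{0,a\})=a,\qquad
\lambda(\{0,a,b\})=\gcd(a,b)\,\frac{\sin\big(\pi a/(a+b)\big)}{\sin\big(\pi\gcd(a,b)/(a+b)\big)}.
\label{eq:three}
\end{equation}
\end{proposition}
\begin{IEEEproof}
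The proof is given in Section~\ref{sec:lambda}.
\end{IEEEproof}

Thus $\rho$ is explicit in $\chi_0$ and $\chi_L$ for every channel with two or three paths, and for every channel with $1,L-1\in\cS$. For example, IID Rayleigh gains have $\chi_\ell=-1-\gamma$, with $\gamma$ Euler's constant. Whatever their positive variances,
\[
\log\rho=-1-\gamma+
\begin{cases}
\log 2, & \cS=\{0,L\},\\
\log(2/L), & \cS=\{0,1,\ldots,L\},\\
\log\big((3+\sqrt5)/6\big), & \cS=\{0,1,3\}.
\end{cases}
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Section~\ref{sub:converse} proves the upper bound under \eqref{eq:power}, with and without feedback. Section~\ref{sub:direct} attains it with peak-limited inputs and no feedback. Together they give all the assertions of the theorem.

We scale the signals so that $\sigma^2=1$, assume $\Pw>1$, and write
\begin{equation}
A\triangleq\log\Pw=\log\SNR,\qquad p_\ell\triangleq\frac{\lambda_\ell e^{\chi_\ell}}{L\rho},\quad \ell\in\{0,L\}.
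\label{eq:p}
\end{equation}
Note that $p_0+p_L=1$. Let $\cO_m(\cT)$ be the set of $s\in[0,1]^m$ that satisfy \eqref{eq:order}. Up to a null set, this order polytope is a disjoint union of $\nu_m(\cT)$ simplices of volume $1/m!$, one for each admissible ordering of the coordinates; cf.~\cite{Stanley86}.

If a complex random variable $V$ has finite second moment and $h(V)>-\infty$, then comparison with the density $e^{-|v|}/(2\pi|v|)$ gives
\begin{equation}
\E[\log|V|]\ge h(V)-\log(2\pi)-\E[|V|].
\label{eq:logmoment}
\end{equation}
Since $\log^+|V|\le|V|$, an upper bound on $\E[|V|]$ and a lower bound on $h(V)$ together bound $\E\big[\,|\log|V||\,\big]$.

\subsection{Converse}
\label{sub:converse}
On a logarithmic scale, the output magnitude is close to a sliding maximum of the input magnitudes. We first bound the volume of the set of possible sliding maxima. We then convert this into a capacity bound by the duality method of \cite{LM03}.

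\subsubsection{The sliding maximum}
Assign distinct \emph{levels} $t_{1-L},\ldots,t_n\in[0,1]$ to the input times. For an output time $k\in\{1,\ldots,n\}$, let
\[
v_k\triangleq\max_{\ell\in\cS}t_{k-\ell}=t_{k-\ell_k}.
\]
We call the maximizing delay $\ell_k$ the \emph{label} of output $k$, and we say that input $k-\ell_k$ \emph{leads} this output. An input is \emph{visible} if it leads at least one output, and \emph{simple} if it leads exactly one. Define the \emph{defect} $D\ge0$ by letting $n-D$ be the number of visible inputs. Exactly $D+L$ inputs are invisible, and at most $D$ inputs lead several outputs. So at most $2D+L$ inputs are not simple.

Let $G$ consist of the label sequence and the levels of the visible inputs. We equip the set of possible values of $G$ with the measure $\mu$ that counts label sequences and, for each of them, is Lebesgue measure in the visible levels.

Each of the sets $\cS_0/d$ and $\cS_L/d$ has greatest common divisor $1$. We can therefore fix an integer $c\ge1$ such that every integer $\ge c$ is a sum of elements of $\cS_0/d$ and also a sum of elements of $\cS_L/d$, repetitions allowed. Put
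\[
R\triangleq(L/d+1)(c+2L/d)+2L/d .
\]
Output $k$ is \emph{interior} if all the times $k+id$, $|i|\le R$, lie in $\{1,\ldots,n\}$ and are simple inputs.

Times in different residue classes modulo $d$ do not interact in these definitions. Each class, renumbered consecutively, is an instance of the same construction with delay set $\cS/d$.

\begin{lemma}
\label{lem:structure}
If output $k$ is interior, then $\ell_k=\ell_{k+d}\in\{0,L\}$.
\end{lemma}
\begin{IEEEproof}
We may assume $d=1$. Intervals in this proof are intervals of integers. Suppose the claim fails. Then one of the outputs $k,k+1$ has label less than $L$, and one of them, possibly the same, has label greater than $0$. Let $i$ and $j$ be their respective leaders, so $i,j\in[k-L,k+1]$. Define
\[
\cW\triangleq[k-R,k+R],\qquad
\mathcal I_-\triangleq[k-R+L,\,k-L-1],\qquad
\mathcal I_+\triangleq[k+2,\,k+R-L],
\]
and $\cN\triangleq\{m:t_m\le\min(t_i,t_j)\}$. For $m\in\cW$, let $o(m)\in[m,m+L]$ be the unique output led by $m$. The map $o$ is injective.

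We first show that neither $\mathcal I_-$ nor $\mathcal I_+$ contains $L$ consecutive integers that all belong to $\cN$. Suppose $m,m+L\in\cW$ and $o(m)\ne m+L$. The leader $m'$ of output $m+L$ then satisfies
\[
m<m'\le m+L,\qquad t_{m'}>t_m,\qquad o(m')=m+L\ne m'+L .
\]
Starting at $m=i$ and iterating, we obtain an increasing sequence with steps at most $L$ that passes $k+R-L$. Its terms after the first lie outside $\cN$, and it meets every $L$ consecutive integers in $\mathcal I_+$. Similarly, if $m,m-L\in\cW$ and $o(m)\ne m$, then the leader $m'$ of output $m$ satisfies $m-L\le m'<m$, $t_{m'}>t_m$, and $o(m')\ne m'$. Iterating from $j$ settles $\mathcal I_-$.

Next, let $\cN^\circ$ be the set of $m\in[1,n]$ such that $m-\ell\in\cN$ for all $\ell\in\cS$. Then $\cN^\circ\subseteq\cN$. If $m\in\cN\cap\cW$, then $o(m)\in\cN^\circ$, because $m$ has the highest level among the inputs that reach $o(m)$. At most $L$ values of $o$ lie outside $\cW$, so
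\[
|\cN^\circ\cap\cW|\ge|\cN\cap\cW|-L .
\]
Thus $\cW$ contains at most $L$ points of $\cN\setminus\cN^\circ$. Each of $\mathcal I_\pm$ has at least $(L+1)(c+2L)$ elements, and hence contains an interval $\mathcal J$ of $c+2L$ integers that avoids $\cN\setminus\cN^\circ$.

Suppose one of the last $L$ elements of $\mathcal J$ were in $\cN$. Each of the first $L$ elements can be reached from it by subtracting delays one at a time. Such a walk stays in $\mathcal J$ and therefore in $\cN$. The first $L$ elements would then all be in $\cN$, which we have ruled out. Consequently, each of $\mathcal I_\pm$ contains a block of $L$ consecutive integers outside $\cN$.

Let $\cN'$ be the part of $\cN$ between these two blocks. It contains $i$ or $j$, so it is finite and nonempty. For $m\in\cN'$, both $o(m)$ and $o(m)-L$ belong to $\cN$ and are within distance $L$ of $m$. Neither can lie beyond a block, so both belong to $\cN'$. Hence $o$ maps $\cN'$ injectively into $\cN'\setminus\{\min\cN'\}$, a contradiction.
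\end{IEEEproof}

\subsubsection{A volume bound}
Fix $M>1$ and $K\ge\max(|\chi_0|,|\chi_L|)$. Output $k$ is \emph{regular} if it is interior and
\begin{equation}
v_k-t_{k-\ell}\ge 2/M\qquad\text{for all }\ell\in\cS\setminus\{\ell_k\}.
\label{eq:margin}
\end{equation}
All inputs that reach an interior output are visible, so $G$ determines which outputs are regular. Let $n_0$ and $n_L$ be the numbers of regular outputs with labels $0$ and $L$. By Lemma~\ref{lem:structure}, the number of irregular outputs is $n_*\triangleq n-n_0-n_L$. Define
\begin{equation}
\Phi\triangleq\chi_0n_0+\chi_Ln_L+Kn_*,\qquad
\Omega_n\triangleq\int M^{-D}e^{\Phi}\,\mathrm d\mu .
\label{eq:Omega}
\end{equation}

\begin{lemma}
\label{lem:volume}
For every fixed $K\ge\max(|\chi_0|,|\chi_L|)$,
\[
\limsup_{M\to\infty}\Big\{\log\log M+\limsup_{n\to\infty}\frac1n\log\Omega_n\Big\}\le\log\rho .
\]
\end{lemma}
\begin{IEEEproof}
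The integral $\Omega_n$ factors over the residue classes modulo $d$. By \eqref{eq:scaling}, dividing all delays by $d$ leaves $\rho$ unchanged. We may therefore assume $d=1$. Fix $\epsilon\in(0,1)$ and put
\[
b\triangleq(1-\epsilon)\log M,\qquad z\triangleq\frac{(1+\epsilon)\rho}{b},\qquad c'\triangleq c+L .
\]
By \eqref{eq:p}, all sufficiently large $M$ satisfy
\begin{equation}
\lambda_\ell e^{\chi_\ell}\Big(\frac1{bp_\ell L}+\frac{2e^{2K}}M\Big)\le z\le1,\qquad \ell\in\{0,L\}.
\label{eq:z}
\end{equation}
The constants $C_1,C_2\ge1$ below depend on neither $M$ nor $n$.

Fix a label sequence, and let $Q$ be its number of non-interior outputs. Since at most $2D+L$ inputs are not simple,
\begin{equation}
Q\le2R+(2R+1)(2D+L)\le C_1(D+1).
\label{eq:Q}
\end{equation}
A \emph{run} is a maximal interval of interior outputs. Each run is followed by a non-interior output, so there are at most $Q$ runs. By Lemma~\ref{lem:structure}, a run has a single label $\ell\in\{0,L\}$. Distinct interior outputs have distinct leaders, since these leaders are simple.

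For a run of length $m$, list the levels of its leaders as $s=(s_1,\ldots,s_m)$, in time order if $\ell=0$ and in reverse time order if $\ell=L$. Then $s\in\cO_m(\cS_\ell)$. Set
\[
V(s)\triangleq\sum_{i=L+1}^m(s_i-s_{i-L})\ge0 .
\]

We first bound these quantities by the defect. Counting each level once for every output that it leads gives $\sum_{k=1}^nv_k\le\sum_{j=1-L}^nt_j+D$. Hence
\begin{equation}
\sum_{k=1}^n(v_k-t_{k-L})\le D+L,\qquad\sum_{k=1}^n(v_k-t_k)\le D+L .
\label{eq:TV}
\end{equation}
All terms in \eqref{eq:TV} are nonnegative. The summands of $V$ for the runs of label $0$ are distinct terms of the first sum. Those for the runs of label $L$ are distinct terms of the second. Since $p_0+p_L=1$, we get $\sum_{\text{runs}}p_\ell V(s)\le D+L$, and so
\begin{equation}
M^{-D}=M^{-\epsilon D}e^{-bD}\le M^{L-\epsilon D}\prod_{\text{runs}}e^{-bp_\ell V(s)} .
\label{eq:split}
\end{equation}

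We next integrate over one run. Let $s_{(1)}<\cdots<s_{(m)}$ be its sorted levels, let $s_{(0)}\triangleq0$, and let $g_r\triangleq s_{(r)}-s_{(r-1)}$. For $i>L$, the levels competing with $s_i$ are the $s_{i-\ell'}$ with $\ell'\in\cS_\ell\setminus\{0\}$. If the corresponding output is irregular, then the gap directly below $s_i$ is less than $2/M$. As $K\le\chi_\ell+2K$, the run contributes at most
\[
\phi(s)\triangleq m\chi_\ell+2KL+2K\,\big|\{r:g_r<2/M\}\big|
\]
to $\Phi$. We claim that
\begin{equation}
\int_{\cO_m(\cS_\ell)}e^{\phi(s)-bp_\ell V(s)}\,\mathrm ds\le C_2\,z^{m-2c'} .
\label{eq:run}
\end{equation}

For $m\le2c'$, this holds because the integrand is bounded by a constant and $z\le1$. Let $m>2c'$. By the choice of $c$, we have $s_i<s_{i'}$ whenever $i'-i\ge c$. So the first $L$ entries of $s$ are at most $s_{(c')}$, and the last $L$ entries are at least $s_{(m-c')}$. The sum $V$ telescopes to the sum of the last $L$ entries minus the sum of the first $L$. Therefore
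\[
V(s)\ge L\sum_{r=c'+1}^{m-c'}g_r .
\]
By \eqref{eq:lambda}, $\cO_m(\cS_\ell)$ consists of at most $\lambda_\ell^m$ simplices. On each of them, $s\mapsto g$ is a volume-preserving map into $[0,1]^m$. Integrating each $g_r$ over $[0,1]$ bounds the left-hand side of \eqref{eq:run} by
\[
\big(\lambda_\ell e^{\chi_\ell}\big)^me^{2K(L+2c')}\Big(\frac1{bp_\ell L}+\frac{2e^{2K}}M\Big)^{m-2c'},
\]
and \eqref{eq:run} follows from \eqref{eq:z}.

We now drop all constraints that link different runs, and let the remaining visible levels range over $[0,1]$. By \eqref{eq:split}, \eqref{eq:run}, and \eqref{eq:Q}, our label sequence contributes to $\Omega_n$ at most
\[
M^{L-\epsilon D}e^{KQ}z^{n-Q}\big(C_2z^{-2c'}\big)^Q\le M^{L+1}z^n\theta^Q,
\qquad\theta\triangleq C_2e^Kz^{-2c'-1}M^{-\epsilon/C_1}.
\]
A label sequence is determined by its set of non-interior outputs, their labels, and the labels of the runs that end just before them. At most $\binom nQ(2L+2)^Q$ sequences thus have a given $Q$, whence
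\[
\Omega_n\le M^{L+1}z^n\big(1+(2L+2)\theta\big)^n .
\]
Since $1/z$ is proportional to $\log M$, we have $\theta\to0$ as $M\to\infty$. The upper limit in the lemma is therefore at most $\log\rho+\log\frac{1+\epsilon}{1-\epsilon}$. Let $\epsilon\downarrow0$.
\end{IEEEproof}

\subsubsection{The output entropy}
We return to the channel. Let $W$ and $X_1^n$ be any admissible choice, with $W=X_1^n$ when there is no feedback. Extend the gain processes to two-sided stationary processes. Let $\Theta_{1-L},\ldots,\Theta_n$ be IID uniform on $[0,1]$ and independent of everything else. Fix $\Delta>0$ and apply the preceding construction to
\begin{equation}
u_j\triangleq\min\big(\log^+|X_j|^2,A\big),\qquad
t_j\triangleq\frac{u_j+\Delta\Theta_j}{A+\Delta},\qquad
M\triangleq\frac{A+\Delta}\Delta .
\label{eq:levels}
\end{equation}
The constant $K$ will be chosen below.

Given $X_1^n$, the levels are independent and uniform on intervals of length $1/M$. They are thus almost surely distinct, and the conditional $\mu$-density of $G$ is at most $M^{n-D}$. The information $I(X_1^n;G)$ is at most the mean relative entropy between the conditional law of $G$ and any fixed law \cite[Thm.~5.1]{LM03}. Choosing the law with $\mu$-density $M^{-D}e^\Phi/\Omega_n$ gives
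\begin{equation}
I(X_1^n;G)\le n\log M+\log\Omega_n-\E[\Phi].
\label{eq:IG}
\end{equation}

Let $\cF_{k-1}$ be generated by $W$, all the $\Theta_j$, and the gains and noise samples before time $k$. Then $X_1^k$ and $Y_1^{k-1}$ are $\cF_{k-1}$-measurable. Given $\cF_{k-1}$, the time-$k$ gains and $Z_k$ are independent, and each gain has its conditional law given its own past.

Let $\eta_k^{(\ell)}$ be the differential entropy of that conditional law of $H_k^{(\ell)}$. It is a stationary random sequence with $\E[\eta_k^{(\ell)}]=h_\ell$, because the mutual information with the infinite past is the limit of that with the finite pasts \cite{Gray}. It is integrable, because it is at most $\log\big(\pi e\,\E[|H_k^{(\ell)}|^2\mid\cF_{k-1}]\big)$. Define
\[
\eta_k\triangleq\min\Big(\log(\pi e),\min_{\ell\in\cS}\eta_k^{(\ell)}\Big),\qquad
N_k\triangleq|Z_k|+\sum_{\ell\in\cS}|H_k^{(\ell)}|,\qquad
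\Pi_k\triangleq\max\Big(1,\max_{\ell\in\cS}|X_{k-\ell}|^2\Big).
\]
Let $\zeta_k$ be the differential entropy of the conditional law of $Y_k$ given $\cF_{k-1}$. Adding an independent summand does not decrease entropy, so
\begin{equation}
\zeta_k\ge\log|X_{k-\ell}|^2+\eta_k^{(\ell)}\quad(\ell\in\cS),\qquad\zeta_k\ge\log\Pi_k+\eta_k .
\label{eq:zeta}
\end{equation}
In particular, $Y_k/\sqrt{\Pi_k}$ has entropy at least $\E[\eta_1]$ and modulus at most $N_k$. By \eqref{eq:logmoment},
\begin{equation}
\E\Big[\big|\log|Y_k|^2-\log\Pi_k\big|\Big]\le C_3,
\label{eq:C3}
\end{equation}
where $C_3$ depends only on the laws of the gains.

The interval $B_k\triangleq[(A+\Delta)v_k-\Delta,\,(A+\Delta)v_k]$ is determined by $G$ and contains $\max_{\ell\in\cS}u_{k-\ell}=\min(\log\Pi_k,A)$. Also, $(\log\Pi_k-A)^+\le\sum_{\ell\in\cS}|X_{k-\ell}|^2/\Pw$. Hence \eqref{eq:C3} and \eqref{eq:power} give
\[
\frac1n\sum_{k=1}^n\E\big[\operatorname{dist}(\log|Y_k|^2,B_k)\big]\le C_4\triangleq C_3+L+1 .
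\]
We bound $h(Y_k|G)$ by the cross-entropy with the probability density
\[
\frac{\exp\big(-\operatorname{dist}(\log|y|^2,B_k)/\sqrt\Delta\big)}{\pi|y|^2(\Delta+2\sqrt\Delta)},\qquad y\in\mathbb C,
\]
and obtain
\begin{equation}
\sum_{k=1}^nh(Y_k|G)\le\sum_{k=1}^n\E\big[\log(\pi|Y_k|^2)\big]+n\log(\Delta+2\sqrt\Delta)+\frac{nC_4}{\sqrt\Delta}.
\label{eq:hYG}
\end{equation}

The entropy $h(Y_1^n)$ is finite, by \eqref{eq:zeta} and because each $Y_k$ has a finite first moment. Since $Y_1^n-X_1^n-G$ is a Markov chain,
\[
h(Y_1^n)\le I(X_1^n;G)+\sum_{k=1}^nh(Y_k|G).
\]
Moreover, $h(Y_k|W,Y_1^{k-1})\ge\E[\zeta_k]$. Together with \eqref{eq:IG} and \eqref{eq:hYG}, this yields
\begin{equation}
I(W;Y_1^n)\le n\log\big(M(\Delta+2\sqrt\Delta)\big)+\log\Omega_n+\frac{nC_4}{\sqrt\Delta}+\E\Big[\sum_{k=1}^nJ_k-\Phi\Big],
\label{eq:master}
\end{equation}
where
\[
J_k\triangleq\E\big[\log(\pi|Y_k|^2)\,\big|\,\cF_{k-1}\big]-\zeta_k .
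\]

\subsubsection{The contribution of the fading}
To bound the last term of \eqref{eq:master}, define
\begin{align*}
\kappa_k&\triangleq\E\big[\log(\pi N_k^2)\,\big|\,\cF_{k-1}\big]-\eta_k,\\
\xi_k^{(\ell)}&\triangleq\E\big[\log(\pi|H_k^{(\ell)}|^2)\,\big|\,\cF_{k-1}\big]-\eta_k^{(\ell)},\\
\beta_k&\triangleq\sum_{\ell\in\{0,L\}}\E\Big[2\log\big(1+e^{-\Delta/2}N_k/|H_k^{(\ell)}|\big)\,\Big|\,\cF_{k-1}\Big]\ge0 .
\end{align*}
These sequences are stationary and integrable, and they are functions of the past gains alone. The variable $\xi_k^{(\ell)}$ depends only on path $\ell$ and has mean $\chi_\ell$. By dominated convergence, $\omega(\Delta)\triangleq\E[\beta_k]$ tends to $0$ as $\Delta\to\infty$.

From $|Y_k|^2\le\Pi_kN_k^2$ and \eqref{eq:zeta}, we always have $J_k\le\kappa_k$. Now let $\ell\in\{0,L\}$, and consider the event that $\ell_k=\ell$ and \eqref{eq:margin} holds. This event belongs to $\cF_{k-1}$. On it, \eqref{eq:levels} gives $u_{k-\ell}\ge u_{k-\ell'}+\Delta$ for every other delay $\ell'$, of which there is at least one. Thus $u_{k-\ell}>0$ and $u_{k-\ell'}<A$, so that $|X_{k-\ell}|^2\ge e^\Delta\max(1,|X_{k-\ell'}|^2)$. It follows that
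\[
|Y_k|\le|X_{k-\ell}|\big(|H_k^{(\ell)}|+e^{-\Delta/2}N_k\big),
\]
and \eqref{eq:zeta} gives $J_k\le\xi_k^{(\ell)}+\beta_k$ on this event. Hence, almost surely,
\begin{equation}
J_k\le\Gamma_k+\beta_k,\qquad
\Gamma_k\triangleq\begin{cases}\xi_k^{(\ell_k)},&k\text{ regular},\\ \kappa_k,&\text{otherwise}.\end{cases}
\label{eq:Gamma}
\end{equation}

We claim that for every $\epsilon>0$ there is a $K\ge\max(|\chi_0|,|\chi_L|)$, depending only on $\epsilon$ and the channel law, such that
\begin{equation}
\E\Big[\sum_{k=1}^n\Gamma_k\Big]\le\E[\Phi]+3\epsilon n+Kd .
\label{eq:claim}
\end{equation}
Without feedback, $G$ is independent of the gains, and $K=\max(|\chi_0|,|\chi_L|,\E[\kappa_1])$ suffices.

With feedback, the labels may depend on the gains, and we use the assumption of part (ii). By the mean ergodic theorem there is an $m$ with
\[
\E\bigg[\Big|\sum_{i=1}^m\big(\xi_{id}^{(\ell)}-\chi_\ell\big)\Big|\bigg]\le\epsilon m,\qquad\ell\in\{0,L\}.
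\]
Choose $K'\ge\max(|\chi_0|,|\chi_L|)$ with $\E[(\kappa_1-K')^+]\le\epsilon$ and $\E\big[\sum_{\ell\in\{0,L\}}(\xi_1^{(\ell)}-K')^+\big]+\E[(\kappa_1-K')^+]\le\epsilon$. Cut each residue class of outputs modulo $d$ into groups of $m$ consecutive members, leaving at most one incomplete group per class. Call a group \emph{good} if it is complete and all its outputs are regular. The number $n'$ of outputs outside good groups is at most $m(n_*+d)$.

By Lemma~\ref{lem:structure}, the label is constant on a good group. Bounding the other outputs by $K'$ plus their excess over $K'$, we get
\[
\sum_{k=1}^n\Gamma_k\le\chi_0n_0+\chi_Ln_L+2K'n'
+\sum_{\mathcal B}\sum_{\ell\in\{0,L\}}\Big|\sum_{k\in\mathcal B}\big(\xi_k^{(\ell)}-\chi_\ell\big)\Big|
+\sum_{k=1}^n\Big((\kappa_k-K')^++\sum_{\ell\in\{0,L\}}(\xi_k^{(\ell)}-K')^+\Big),
\]
where $\mathcal B$ ranges over all complete groups. The last two sums have means at most $2\epsilon n$ and $\epsilon n$. This proves \eqref{eq:claim} with $K=2mK'$.

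Finally, insert \eqref{eq:Gamma} and \eqref{eq:claim} into \eqref{eq:master} and use $M\Delta=A+\Delta$:
\[
\limsup_{n\to\infty}\frac1n\sup I(W;Y_1^n)\le\log(A+\Delta)+\limsup_{n\to\infty}\frac1n\log\Omega_n
+\log\Big(1+\frac2{\sqrt\Delta}\Big)+\frac{C_4}{\sqrt\Delta}+\omega(\Delta)+3\epsilon .
\]
Let $A\to\infty$ with $\Delta$ and $\epsilon$ fixed. Then $\log\log M=\log\log A+o(1)$, so by Lemma~\ref{lem:volume} the first two terms add up to at most $\log A-\log\log A+\log\rho+o(1)$. The other terms vanish as $\Delta\to\infty$ and $\epsilon\downarrow0$. This proves the upper bound in both parts of the theorem.

\subsection{Direct Part}
\label{sub:direct}
The scheme of \cite{KL08}, which builds on the power chains of \cite{Lapidoth05}, sends blocks of increasing magnitude separated by $L$ zeros. We keep the zeros and make two changes. Each rising segment is followed by a falling one, which is received through the last path. In addition, the log-magnitudes are drawn from an entire order polytope, so they are ordered only where the delays require it.

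To account for the memory of the fading we use the following form of the upper semicontinuity of entropy.

\begin{lemma}
\label{lem:usc}
For $\ell\in\cS$ and $\epsilon>0$ there are $\delta>0$ and $m_*$ such that
\[
h\big(H_1^{(\ell)}+E_1,\ldots,H_m^{(\ell)}+E_m\big)\le m(h_\ell+\epsilon)
\]
for all $m\ge m_*$ and all random variables $E_1,\ldots,E_m$ with $\E[|E_i|^2]\le\delta$.
\end{lemma}
\begin{IEEEproof}
Choose $r$ with $h(H_1^{(\ell)},\ldots,H_r^{(\ell)})\le r(h_\ell+\epsilon/3)$. The entropy of a square-integrable vector $V\in\mathbb C^r$ equals $r\log\pi+\E[\|V\|^2]$ minus the relative entropy of its law with respect to the standard complex Gaussian law. Relative entropy is lower semicontinuous under weak convergence \cite{Posner75}. Hence entropy is upper semicontinuous under mean-square convergence.

There is therefore a $\delta\in(0,1]$ for which any $r$ consecutive perturbed gains have joint entropy at most $r(h_\ell+2\epsilon/3)$. Split the $m$ variables into groups of $r$ and use subadditivity. Fewer than $r$ variables are left over, each of entropy at most $\log\big(\pi e(\sqrt{\alpha_\ell}+1)^2\big)$. For large $m$, the remaining $m\epsilon/3$ absorbs their effect.
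\end{IEEEproof}

For large $A$, set
\[
\tau\triangleq\lceil L\log A\rceil,\qquad m_0\triangleq\lfloor p_0\tau\rfloor,\qquad m_L\triangleq\tau-m_0,\qquad A'\triangleq A-\tau\sqrt A>0 .
\]
For each $\ell\in\{0,L\}$, independently, draw $s^{(\ell)}$ uniformly from $\cO_{m_\ell}(\cS_\ell)$. Let $U_1^{(\ell)},\ldots,U_{m_\ell}^{(\ell)}$ have independent uniform phases and magnitudes given by
\begin{equation}
\log|U_i^{(\ell)}|^2=i\sqrt A+A's_i^{(\ell)} .
\label{eq:input}
\end{equation}
The input consists of IID copies of the block
\[
\big(U_1^{(0)},\ldots,U_{m_0}^{(0)},\;U_{m_L}^{(L)},\ldots,U_1^{(L)},\;\underbrace{0,\ldots,0}_{L}\big).
\]
It satisfies $|X_k|^2\le e^A=\Pw$.

Let $\tilde Y_i^{(0)}$ be the output at position $i$ of the block, $1\le i\le m_0$. Let $\tilde Y_i^{(L)}$ be the output at position $\tau+L+1-i$, $1\le i\le m_L$. Fix $\ell\in\{0,L\}$, write $m=m_\ell$, and drop the superscript. With $U_i=0$ for $i\le0$, the channel equation becomes
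\begin{equation}
\tilde Y_i=F_iU_i+\sum_{\ell'\in\cS_\ell\setminus\{0\}}F_{i,\ell'}U_{i-\ell'}+\tilde Z_i,\qquad i=1,\ldots,m .
\label{eq:triangular}
\end{equation}
Here $F_1,\ldots,F_m$ are consecutive gains of path $\ell$, in reverse order if $\ell=L$. The $F_{i,\ell'}$ are gains of the other paths, and the $\tilde Z_i$ are noise samples.

Given all gains and the noise, \eqref{eq:triangular} is a triangular affine map of $U_1^m$ with diagonal $F_1^m$. Conditioning on them gives
\begin{equation}
h(\tilde Y_1^m)\ge h(U_1^m)+m\,\E\big[\log|H_1^{(\ell)}|^2\big].
\label{eq:d1}
\end{equation}
Changing variables to phases and log-magnitudes, we find
\begin{equation}
h(U_1^m)=m\log\pi+\sum_{i=1}^m\E\big[\log|U_i|^2\big]+\log\frac{(A')^m\nu_m(\cS_\ell)}{m!}.
\label{eq:d2}
\end{equation}

By \eqref{eq:input} and \eqref{eq:order}, $|U_i|^2\ge e^{\sqrt A}\max(1,|U_{i-\ell'}|^2)$ for all $\ell'\in\cS_\ell\setminus\{0\}$. For every value of $U_1^m$ we can thus write $\tilde Y_i=U_i(F_i+E_i)$, where the conditional second moment of $E_i$ is at most $e^{-\sqrt A}\big(1+\sum_{\ell'\in\cS}\sqrt{\alpha_{\ell'}}\big)^2$. As $A\to\infty$, this bound vanishes and $m\to\infty$. Lemma~\ref{lem:usc} gives
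\begin{equation}
h(\tilde Y_1^m|U_1^m)\le\sum_{i=1}^m\E\big[\log|U_i|^2\big]+m\big(h_\ell+o(1)\big).
\label{eq:d3}
\end{equation}

Combining \eqref{eq:d1}--\eqref{eq:d3} with \eqref{eq:lambda}, Stirling's formula, and $A'/A\to1$, we obtain
\begin{align}
I(U_1^m;\tilde Y_1^m)&\ge m\big(\log A+\chi_\ell+\log\lambda_\ell+1-\log m-o(1)\big)\nonumber\\
&=m\big(\log A-\log\log A+\log\rho+1-o(1)\big).
\label{eq:segment}
\end{align}
The equality follows from $m=(1+o(1))\,p_\ell L\log A$ and \eqref{eq:p}.

All segments of all blocks are independent. By the chain rule, $I(X_1^n;Y_1^n)$ is therefore at least the sum of \eqref{eq:segment} over the two segments of each of the $\lfloor n/(\tau+L)\rfloor$ complete blocks. Hence
\[
C(\SNR)\ge\frac\tau{\tau+L}\big(\log A-\log\log A+\log\rho+1-o(1)\big).
\]
Since $L/(\tau+L)=(1+o(1))/\log A$, the right-hand side equals $\log A-\log\log A+\log\rho-o(1)$. This completes the proof of Theorem~\ref{thm:main}.

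\section{Proof of Proposition~\ref{prop:lambda}}
\label{sec:lambda}
If $1\in\cT$, only the identity satisfies \eqref{eq:order}, so $\lambda(\cT)=1$. By \eqref{eq:scaling}, this gives $\lambda(\{0,a\})=a$. Also by \eqref{eq:scaling}, we may assume from now on that $\gcd\cT=1$.

Call a nonempty proper subset $\cN$ of $\mathbb Z$ an \emph{ideal} if $\cN-\ell\subseteq\cN$ for all $\ell\in\cT$. All sufficiently large integers are sums of elements of $\cT$. An ideal therefore has a maximum and contains every integer more than a fixed distance below it. So there are finitely many ideals up to translation.

Index a matrix $\mathsf B$ by these translation classes. Its entry in row $[\cN]$ and column $[\cN']$ is the number of $j\notin\cN$ for which $\cN\cup\{j\}$ is a translate of $\cN'$. Every ideal is contained in a translate of any other, and adding the missing elements in increasing order passes only through ideals. Hence $\mathsf B$ is irreducible.

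The diagonal entry of $\mathsf B^m$ at the class of half-lines counts the orders in which $1,\ldots,m$ can be added to $\{j\le0\}$ while keeping an ideal. Recording the step $s_i$ at which $i$ is added shows that this number is $\nu_m(\cT)$. By the Perron--Frobenius theorem, $\lambda(\cT)$ is the spectral radius of $\mathsf B$, which is also the growth rate of the row sums of $\mathsf B^m$.

Now let $\cT=\{0,a,b\}$ and $q\triangleq a+b$. We reduce the count to one for particles on a ring. That model and its determinantal solution are familiar from the theory of cylindric partitions and tableaux \cite{GK97,Gordenko20,Elizalde25}; we include the calculation for completeness.

For $i\in\mathbb Z/q\mathbb Z$, let $y_i$ be the least integer outside $\cN$ that is congruent to $ia$ modulo $q$. These numbers determine $\cN$. The ideal property is equivalent to $-b\le y_{i+1}-y_i\le a$ for all $i$, that is, to $y_{i+1}-y_i\in\{a,-b\}$. The differences sum to zero, so exactly $a$ of them equal $-b$. Place a particle at site $i$ when $y_{i+1}-y_i=-b$.

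Adding an element to $\cN$ raises one $y_i$ by $q$. This is allowed exactly when site $i-1$ is occupied and site $i$ is vacant, and it moves the particle from $i-1$ to $i$. Thus the row sums of $\mathsf B^m$ count the sequences of $m$ such moves.

Lift the particle positions to integers $x_1<\cdots<x_a<x_1+q$, and let
\[
\psi(x)\triangleq\prod_{r<r'}\sin\frac{\pi(x_{r'}-x_r)}q .
\]
On these configurations $\psi$ takes finitely many values, all positive. It vanishes at $x+\mathbf e_r$ if particle $r$ is blocked, where $\mathbf e_r$ is the $r$-th unit vector. By Vandermonde's formula, $\psi$ is a constant multiple of $\det\big(e^{2\pi\mathrm i\vartheta_jx_r/q}\big)_{j,r=1}^a$ with $\vartheta_j\triangleq j-(a+1)/2$. Expanding the determinant shows that
\[
\sum_{r=1}^a\psi(x+\mathbf e_r)=\psi(x)\sum_{j=1}^ae^{2\pi\mathrm i\vartheta_j/q}=\frac{\sin(\pi a/q)}{\sin(\pi/q)}\,\psi(x).
\]
Iterating, we see that the number of sequences of $m$ moves is within constant factors of $\big(\sin(\pi a/q)/\sin(\pi/q)\big)^m$. This proves \eqref{eq:three}.

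\section{Conclusion}
\label{sec:conclusion}
We determined, up to $o(1)$, the high-SNR capacity of every channel of the form \eqref{eq:channel} with at least two independent stationary paths satisfying \eqref{eq:regular}. Although the pre-loglog is that of flat fading, the capacity falls below $\log\log\SNR$ by the unbounded amount $\log\log\log\SNR+O(1)$. Under the ergodicity assumption of Theorem~\ref{thm:main}(ii), feedback changes neither this loss nor the constant term.

The constant does not change when a path gain is rescaled, and the intermediate paths enter it only through their delays. An arbitrarily weak path can therefore alter it, so the convergence in \eqref{eq:main} is not uniform over channels. We have not estimated the speed of this convergence, nor have we treated feedback without the ergodicity assumption.

\end{document}
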